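# Bootstrap Tests of Linearity in Generalized Mixed Effects Models with Unknown Link and Correlated Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether the nonparametric part of a generalized partially linear mixed model is linear. Lombardía and Sperlich (2008) proved bootstrap consistency for this problem with a known link and normal random effects independent of the covariates. We give a wild bootstrap test that needs none of these conditions and allows any cluster sizes. If the response law is Hellinger–Lipschitz in the index, with known bounds on the Lipschitz constant and the coefficients, the test keeps its level for every sample size and every bounded design. Suppose further that the covariates are independent and continuous, the linear part is nonzero, the response is monotone in the index, and the nonparametric part has smoothness $s>q/4$ in dimension $q$. Then we bound the Kolmogorov error of the bootstrap and show that the test attains the minimax separation rate of our model, in which links may differ between clusters. For $n$ observations in clusters of size $k$ this rate is $\max\{n^{-2s/(4s+q)},(nk)^{-2s/(6s+q)}\}$. For binary responses and $k=2$, the rate $n^{-2s/(6s+q)}$ is optimal even for a known smooth link, unless that link is the logit.

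*Keywords and Phrases:* mixed effects models, specification tests, wild bootstrap, correlated random effects, minimax rates.

## 1 Introduction

Mixed effects models are the usual tool for clustered data, from longitudinal studies to small area statistics. Conclusions drawn from them depend on the functional form of the regression, so this form should be checked. Lombardía and Sperlich (2008) considered the model

$$E[Y_{dj}\mid u_d,T_{dj},X_{dj}]=g\{m(T_{dj})+X_{dj}^\top\beta+u_d\},\qquad d=1,\dots,D;\ j=1,\dots,n_d,\tag{1}$$

with $X_{dj}\in\mathbb R^p$, $T_{dj}\in\mathbb R^q$ and $n=\sum_dn_d$, and the problem

$$H_0:\ m\text{ is affine}\qquad\text{vs}\qquad H_1:\ m\text{ is not affine}.$$

Their main theorem, which builds on Härdle, Mammen and Müller (1998), says that the Kolmogorov distance between the null law of a kernel statistic and its bootstrap law tends to zero. It takes $g$ as known and the $u_d$ as normal and independent of the covariates. It gives no error bound and no statement on power.

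The independence assumption matters. Take the identity link, $m=0$, $q=1$, $n_d=2$, independent covariates and $u_d=T_{d1}^2+T_{d2}^2$. Then $H_0$ holds, but the regression of $Y_{dj}$ on its covariates is quadratic in $T_{dj}$.

Arbitrary effects are well understood for the identity link, where they can be projected out. Lin, Li and Sun (2014) give a consistent kernel test, and Peterlin (2026) gives exact tests under Gaussian errors. For other links, Pan and Lin (2005) check a fitted mixed model by cumulative residuals, and Schumann (2026) studies the information matrix test with fixed effects. Closest to our problem, Bei, Chesher and Rosen (2026) test binary panel models with unrestricted effects through moment inequalities; see also Marcoux, Russell and Wan (2024). They need a known link, and they prove asymptotic size control and consistency against fixed alternatives. Without cluster effects, the optimal separation rate for smoothness $s$ is $n^{-2s/(4s+q)}$ (Ingster, 1993; Guerre and Lavergne, 2002). For a general link and unrestricted effects we know of no finite sample guarantee and no optimal rate.

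We work in a model larger than (1). Put $W=(X,T)$, $r=p+q$ and $\eta(x,t)=m(t)+x^\top\beta$. Let $\mathcal F$ be a $\sigma$-field containing all covariates and cluster effects. We assume that, given $\mathcal F$, the responses are independent with

$$Y_{dj}\sim Q_d\{\,\cdot\mid\eta(W_{dj})\}.\tag{2}$$

The families $Q_d$ are unknown and $\mathcal F$-measurable, so they may depend on all covariates and on each other. Model (1) corresponds to $Q_d(\cdot\mid z)=Q(\cdot\mid z+u_d)$. Define $N(\cdot)$ and $\rho_n\in(0,1]$ by

$$N(\tau)=\sum_dn_d\min(1,n_d\tau),\qquad N(\rho_n)\,\rho_n^{2+q/(2s)}=1.\tag{3}$$

If all $n_d=k$, then $\rho_n=\max\{n^{-2s/(4s+q)},(nk)^{-2s/(6s+q)}\}$.

Since no likelihood is available in (2), we replace the statistic of Lombardía and Sperlich by one based on comparisons within clusters. We use two sets of conditions. Conditions [A] bound the covariates, the coefficients and the Hellinger–Lipschitz constant of $Q_d$. Conditions [B] add independent continuous covariates, $\beta$ bounded away from zero, monotonicity of $Q_d$, and smoothness $s>q/4$. The results are as follows.

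- Under [A] alone, the bootstrap error has an explicit bound in total variation. Given the constants in [A], this yields a test of level $\alpha$ for every $n$ (Theorem 1).
- Under [A] and [B], a plug-in version has Kolmogorov error $O(\kappa^2)$, where the tuning parameter $\kappa$ may be as small as a negative power of $n$ (Theorem 2).
- Under the same conditions, both versions detect alternatives at distance $\rho_n/\kappa$ (Theorem 3), and no test improves on the order $\rho_n$ in model (2) (Theorem 4).
- For binary responses with $n_d=2$ and bounded effects, this lower bound holds already in (1) with any known smooth link other than the logit (Theorem 5).

Several ingredients are borrowed. Comparing responses within clusters goes back to Manski (1987) and Abrevaya (2000), and matching on an index to Ahn and Powell (1993). Resampling in fine cells while computing the statistic on coarser ones resembles the double binning of Kim, Neykov, Balakrishnan and Wasserman (2022), who also use Hellinger–Lipschitz conditions. See Hore, Soloff, Barber and Samworth (2025) and Chen, Hore and Barber (2026) for related swap tests. Maximizing a $p$-value over a nuisance parameter is classical (Dufour, 2006). Theorem 5 is a testing counterpart of Chamberlain's (2010) result that only the logit permits root-$n$ estimation.

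Section 2 introduces the matching and a pilot estimator. Section 3 treats the bootstrap test. Section 4 gives the lower bounds and some extensions. The assumptions are listed in Section 5.

## 2 Matching and Estimating the Null Model

Throughout, $c,C>0$ are constants that depend only on $p,q,s$ and the bounds $L,M$ of Section 5. They may change from line to line. We write $|\cdot|$ for Euclidean norm or volume, and $\|\cdot\|$ for the Lebesgue $L_2$ norm on the unit cube.

Let $\gamma$ be the slope of the $L_2$ projection of $m$ on the affine functions, let $m^\perp$ be the residual, and put $\theta_0=(\beta,\gamma)$. For a unit vector $\theta\in\mathbb R^r$, let $v$ be the residual of $\eta$ after projection on $1$ and $\theta^\top w$. Then $v(w)=\eta(w)-(\theta^\top\theta_0)\theta^\top w-\text{const}$, and

$$\Delta^2:=\|v\|^2=\|m^\perp\|^2+\operatorname{err}(\theta)^2/12,\qquad \operatorname{err}(\theta)=|\theta_0-(\theta^\top\theta_0)\theta|.\tag{4}$$

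For a width $\tau\in(0,1]$ and a direction $\theta$ we form pairs as follows.

**Procedure A.**

1. Put $K=\lceil1/\tau\rceil$. A cluster with $n_d\le K$ is one *block*. Split each larger cluster, by labels, into blocks of sizes between $K$ and $2K$.
2. Cut $[0,1]^r$ into *slabs* $S=\{w:l\tau\le\theta^\top w<(l+1)\tau\}$, $l\in\mathbb Z$. Whenever a slab contains at least two units of a block, pair the two with the smallest labels.
3. Give each unit an independent uniform random key, the same for all $\theta$. In a pair $e$, the unit with the smaller key is the *anchor*. Write $(Y_e,W_e)$ for its data and $(Y'_e,W'_e)$ for those of its partner. Set $Z_e=\operatorname{sign}(Y_e-Y'_e)$.

Let $\mathcal F^+$ be generated by $\mathcal F$ and the keys. Given $\mathcal F^+$, the $Z_e$ are independent. Put

$$\mu_e=E[Z_e\mid\mathcal F^+],\qquad\pi_e=P(Z_e\ne0\mid\mathcal F^+),\qquad\delta_e=\eta(W_e)-\eta(W'_e).$$

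With $p_\pm=P(Z_e=\pm1\mid\mathcal F^+)$ we have $\mu_e^2\le2\pi_e(\sqrt{p_+}-\sqrt{p_-})^2$. The quantity $2(\sqrt{p_+}-\sqrt{p_-})^2$ is the squared Hellinger distance between the laws of $Z_e$ and $-Z_e$. It is at most the one between the laws of $(Y_e,Y_e')$ and $(Y_e',Y_e)$. Hence [A.2] gives, for a pair in cluster $d$,

$$\mu_e^2\le2\pi_eL_d^2\delta_e^2.\tag{5}$$

Under $H_0$, moreover,

$$|\delta_e|\le M\tau+\sqrt r\,\operatorname{err}(\theta).\tag{6}$$

Let $\Theta$ be a maximal $\tau$-separated subset of the unit sphere. It contains a point $\theta_1$ with $\operatorname{err}(\theta_1)\le M\tau$.

Whenever [B] is assumed, we choose $\tau$ and a bandwidth $h$ by

$$\tau=\kappa\rho_n,\qquad h=1/\lceil\rho_n^{-1/s}\rceil,\qquad n^{-c_0}\le\kappa\le\kappa_0,\qquad c_0=\frac{\min(q,4s-q)}{5(6s+q)}.\tag{7}$$

Here $\kappa_0$ is a sufficiently small constant, which also forces $n$ to be large. Write $N=N(\tau)$, $\nu=Nh^q$ and $\Gamma=Nh^{q/2}$. Since $\kappa N(\rho_n)\le N\le N(\rho_n)$ and $n^{-1/2}\le\rho_n\le n^{-2s/(6s+q)}$,

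$$c\kappa\rho_n^{-2}\le\Gamma\le\rho_n^{-2},\qquad N\tau^2\ge n^{2c_0},\qquad\nu\ge cn^{4c_0},\qquad h^{q/2}\le\kappa^2.\tag{8}$$

Call an event *negligible* if its probability is at most $Ce^{-1/\kappa}$. By (8), a union of polynomially many events of probability at most $C\exp\{-c\min(N\tau^2,\nu)\}$ is negligible. Both $h^{-q}$ and the size of $\Theta$ are polynomial in $n$.

Give a block of size $k$ the weight $k\min(1,k\tau)$, which lies between $\tau k^2/4$ and $\tau k^2$. The weights sum to $N$ and each is at most $4/\tau$. Under (7) we can therefore divide the blocks, without looking at the data, into two *halves* of weight at least $N/3$ each. By [B.3], the blocks from regular clusters have weight at least $N/12$ in each half.

For a function $\zeta(w,w')\ge0$ put

$$I(\zeta)=\tau^{-1}\sum_S\iint_{S\times S}\zeta .$$

As $|S|\le\sqrt r\tau$, we have $I(\zeta)\le\sqrt r\int\zeta$ when $\zeta$ depends on one argument only. As there are at most $C/\tau$ slabs, $I(1)\ge c$.

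**Lemma 1.** *Assume [B.1] and (7). Fix $\theta$, a function $0\le\zeta\le1$, and a family of blocks of weight at least $N/12$. Let $\Sigma=\sum_e\zeta(W_e,W'_e)$ run over the pairs of this family. Then*

$$P\{\Sigma\le cNI(\zeta)\}\le e^{-cNI(\zeta)},\qquad P(\Sigma\ge Cx)\le e^{-x}\quad\text{for }x\ge NI(\zeta).$$

*Proof.* Consider one block, of size $k$. Let $J_S$ indicate that slab $S$ contains at least two of its units. Then

$$\binom k2(|S|/M)^2(1-M\sqrt r\tau)^k\le P(J_S=1)\le\binom k2M^2|S|^2,$$

so $P(J_S=1)\asymp k^2|S|^2$ because $k\le4/\tau$.

Condition on the keys and on the slab of every unit. The pairs are then independent, and the pair in $S$ has a density of order $|S|^{-2}$ on $S\times S$. Let $\bar\zeta_S$ be the average of $\zeta$ on $S\times S$, and $\Sigma_0$ the contribution of the block. The conditional means of $e^{-\Sigma_0}$ and $e^{\Sigma_0}$ are at most $\prod_Se^{-cJ_S\bar\zeta_S}$ and $\prod_Se^{CJ_S\bar\zeta_S}$.

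Occupancy numbers of independently placed units are negatively associated (Dubhashi and Ranjan, 1998). In particular, for nonnegative functions of the separate numbers that are all increasing or all decreasing, the mean of the product is at most the product of the means. Since $\bar\zeta_S\le1$, this gives

$$Ee^{-\Sigma_0}\le e^{-c\tau k^2I(\zeta)},\qquad Ee^{\Sigma_0}\le e^{C\tau k^2I(\zeta)}.$$

Multiply over the independent blocks and apply Markov's inequality. □

The next lemma shows that matching cannot hide a departure from the null.

**Lemma 2.** *Assume [A.1], [B.2] and (7). For every $\theta$, the function $\zeta=\{\eta(w)-\eta(w')\}^2$ satisfies $I(\zeta)\ge c\Delta^2-C\tau^2$.*

*Proof.* Let $a\le r^{-3/2}/2$ be a small constant, fixed below, and take $\kappa_0\le a/8$. Suppose $|\theta_j|\ge a$. Let $z,z'$ be the coordinates of $w,w'$ other than the $j$th, and suppose $|\theta_{-j}^\top(z-z')|\le|\theta_j|/2$. As $w_j$ and $w'_j$ vary, the ranges of $\theta^\top w$ and $\theta^\top w'$ share at least $|\theta_j|/(4\tau)$ full intervals $[l\tau,(l+1)\tau)$. Each contributes area $\tau^2/\theta_j^2$, so

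$$\text{area}\{(w_j,w'_j):w,w'\text{ lie in the same slab}\}\ge\tau/4.\tag{9}$$

Suppose first that $|\theta_j|\ge a$ for an $X$-coordinate $j$. Then $\bar v=\eta-(\beta_j/\theta_j)\theta^\top w$ depends on $z$ only. Within a slab its increments differ from those of $\eta$ by at most $M\tau/a$. By (9),

$$I(\zeta)\ge\frac18\iint_{|z-z'|\le a/2}\{\bar v(z)-\bar v(z')\}^2\,dz\,dz'-C\tau^2.$$

Cut the segment between any two points $z,z'$ into $J=\lceil2\sqrt r/a\rceil$ equal steps. The map from $(z,z')$ to the endpoints of one step is linear with Jacobian $J^{1-r}$. By Cauchy–Schwarz, the unrestricted double integral is thus at most $J^{r+1}$ times the restricted one. The unrestricted integral equals $2\|\bar v-\int\bar v\|^2\ge2\Delta^2$.

Otherwise, some $T$-coordinate has $|\theta_j|\ge r^{-1/2}$. Consider those $(z,z')$ for which the other $T$-coordinates differ by at most $a$ each, and for which $\beta_l(x_l-x'_l)\ge|\beta_l|/2$ for all $l$. They have measure at least $8^{-p}a^{q-1}$. They also satisfy $|\theta_{-j}^\top(z-z')|\le ra\le|\theta_j|/2$, so (9) applies. If such $w,w'$ share a slab, then $|t-t'|\le C_ra$, with $C_r$ depending only on $r$. Choose $a$ so small that this implies $|m(t)-m(t')|\le1/(4M)$. Since $\beta^\top(x-x')\ge1/(2M)$, we obtain $I(\zeta)\ge c$. This suffices because $\Delta\le C$. □

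The effects may rescale each $\mu_e$ in a way that depends on the covariates. The random choice of anchor prevents them from cancelling the signal.

**Lemma 3.** *Assume [A], [B] and (7), and use the whole sample or one half. Fix $\theta$ and a function $\tilde v$ with $\sup|\tilde v-v|\le b$. There is a constant $C_0$ such that, if $\Delta\ge C_0(\tau+b)$, then with probability at least $1-Ce^{-cN\Delta^2}$,*

$$\sum_e\mu_e\tilde v(W_e)\ge cN\Delta^2,\qquad\sum_e\mu_e^2\le CN\Delta^2.$$

*Proof.* Within a slab, $\{\eta(w)-\eta(w')\}^2\le3\{v(w)^2+v(w')^2+M^2\tau^2\}$. Together with Lemma 2 this gives $I(\zeta)\asymp\Delta^2$ for the bounded function $\zeta$ of that lemma. By Lemma 1, with the stated probability there are at most $CN$ pairs, and

$$\sum_e\delta_e^2\le CN\Delta^2,\qquad\sum_{e\text{ in regular clusters}}\delta_e^2\ge cN\Delta^2.$$

This event belongs to $\mathcal F$. By (5) and [B.3], $\mu_e=\lambda_e\delta_e$ with $0\le\lambda_e\le\sqrt2L$, and $\lambda_e\ge1/L$ in regular clusters. This proves the second claim.

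For the first, write

$$2\sum_e\mu_e\tilde v(W_e)=\sum_e\mu_e\{\tilde v(W_e)-\tilde v(W'_e)\}+\sum_e\mu_e\{\tilde v(W_e)+\tilde v(W'_e)\}.$$

The difference in the first sum is within $M\tau+2b$ of $\delta_e$. That sum is therefore at least

$$\tfrac12\sum_e\lambda_e\{\delta_e^2-(M\tau+2b)^2\}\ge cN\Delta^2$$

for large $C_0$. Each term of the second sum changes sign when anchor and partner are exchanged. Given $\mathcal F$, it is thus a sum with independent fair signs, whose squared coefficients total at most $CN\Delta^2$. By Hoeffding's inequality, it is below $-cN\Delta^2/2$ with probability at most $e^{-c'N\Delta^2}$. □

We can now estimate the direction of the index.

**Procedure B.**

1. For each $\theta\in\Theta$, apply Procedure A to the first half and compute $U(\theta)=\sum_eZ_e(1,W_e^\top)^\top$.
2. Let $\hat\theta$ minimize $|U(\theta)|$ over $\Theta$.

**Corollary 1.** *Under $H_0$, [A], [B] and (7), $\operatorname{err}(\hat\theta)\le C\tau$ outside a negligible event.*

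*Proof.* Outside a negligible event the following hold for all $\theta\in\Theta$. There are at most $CN$ pairs, by Lemma 1. Next, $|U-E[U\mid\mathcal F^+]|\le N\tau$, by Hoeffding's inequality. Finally, $v$ is affine with coefficients of size at most $C\Delta$, so Lemma 3 with $\tilde v=v$ gives $|E[U\mid\mathcal F^+]|\ge cN\Delta$ whenever $\Delta\ge C_0\tau$.

By (5) and (6), $|U(\theta_1)|\le CN\tau$. Hence $\Delta\le C\tau$ at the minimizer, and (4) concludes. □

## 3 Testing the Linear against the Semiparametric Model

Cut $[0,1]^q$ into cubes $B$ of side $h$, with lower corners $t_B$. For $w=(x,t)$ with $t\in B$, let the vector $\phi(w)$ list the coordinates of $x$ and the monomials in $(t-t_B)/h$ of degrees $0,\dots,\lceil s\rceil$. Write $e\in B$ if the $T$-value of the anchor lies in $B$, and let $N_B$ count these pairs. Our statistic is

$$R(\theta)=\sum_{e,f}A_{ef}Z_eZ_f,\qquad A_{ef}=\begin{cases}\phi(W_e)^\top\phi(W_f),&e\ne f\text{ in the same cube},\\0,&\text{otherwise.}\end{cases}$$

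Within a cube, $1\le A_{ef}\le C$ for $e\neq f$.

**Procedure C.**

1. Draw independent fair signs $\xi_e$ and set $R^*(\theta)=\sum_{e,f}A_{ef}\xi_e\xi_fZ_eZ_f$. With $P^*$ denoting probability over these signs, let $p^*(\theta)=P^*\{R^*(\theta)\ge R(\theta)\}$.
2. Put $V(\theta)=\{\sum_BN_B(N_B-1)\}^{1/2}$ and $\varepsilon(\theta)=(1+\sqrt r)^2L^2M^2\tau^2V(\theta)$.
3. The *finite sample test* uses the whole sample. It rejects if $p^*(\theta)+\varepsilon(\theta)\le\alpha$ for all $\theta\in\Theta$.
4. The *plug-in test* computes $p^*$ on the second half. It rejects if $p^*(\hat\theta)\le\alpha$, and does not use $L$ or $M$.

Under $H_0$ the signs $Z_e$ can have biases of order $\tau$. Comparing the whole vector with fair signs gives an error bound of order $\tau\sqrt N$, which diverges by (8). However, $R$ is unchanged when all signs in one cube are reversed, and this removes the first order term.

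Let $\mathcal G$ be generated by $\mathcal F^+$ and the $|Z_e|$. Let $\operatorname{TV}(\theta)$ be the total variation distance between the law of $R(\theta)$ given $\mathcal G$ and the bootstrap law of $R^*(\theta)$.

**Theorem 1.** *Assume $H_0$ and [A]. For all cluster sizes, all designs, all $\tau\in(0,1]$, all $h$ with $1/h\in\mathbb N$, and every unit vector $\theta$,*

$$E[\operatorname{TV}(\theta)\mid\text{covariates, keys}]\le L^2\{M\tau+\sqrt r\operatorname{err}(\theta)\}^2\,V(\theta).\tag{10}$$

*The finite sample test rejects with probability at most $\alpha$.*

*Proof.* Given $\mathcal G$, the nonzero $Z_e$ are independent signs with means $b_e=\mu_e/\pi_e$. The bootstrap law is the law that $R$ would have if these signs were fair. In particular it is $\mathcal G$-measurable. Put $x_e=b_e^2$ if $Z_e\ne0$, and $x_e=0$ otherwise.

Multiply all signs in each cube by one further fair sign, independently across cubes. This leaves $R$ unchanged. The density of the nonzero signs in $B$, relative to fair signs, changes from $\prod_e(1+b_ez_e)$ to

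$$f_B(z)=\sum_{J\text{ of even size}}\ \prod_{e\in J}b_ez_e .$$

The monomials are orthonormal under fair signs, and every set of even size is a disjoint union of two-element sets. So the second moment of $f_B$ is

$$\sum_{J\text{ of even size}}\ \prod_{e\in J}x_e\le\prod_{e<f\in B}(1+x_ex_f).$$

Kullback–Leibler divergence is at most the logarithm of this second moment, and it adds over cubes. Pinsker's inequality gives

$$\operatorname{TV}(\theta)^2\le\frac14\sum_B\sum_{e\ne f\in B}x_ex_f .$$

Given $\mathcal F^+$, the $x_e$ are independent. By (5) their means are at most $2L_{d(e)}^2\delta_e^2$, where $d(e)$ is the cluster of $e$. Thus

$$E[\operatorname{TV}(\theta)^2\mid\mathcal F^+]\le\sum_B\sum_{e\ne f\in B}L_{d(e)}^2L_{d(f)}^2\,\delta_e^2\delta_f^2.\tag{11}$$

By [A.2] and Cauchy–Schwarz, $L_d^2L_{d'}^2$ has mean at most $L^4$ given the covariates and keys. Now (6) and Jensen's inequality yield (10).

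At $\theta_1$ the right side of (10) is at most $\varepsilon=\varepsilon(\theta_1)$, which is a function of covariates and keys. If $\varepsilon>\alpha$, the test does not reject. Otherwise we use that, under fair signs, $p^*\le x$ has probability at most $x$. This gives

$$P\{p^*(\theta_1)\le\alpha-\varepsilon\mid\mathcal G\}\le\alpha-\varepsilon+\operatorname{TV}(\theta_1).$$

Given covariates and keys, the right side has mean at most $\alpha$. □

Under [B.1] and (7), Lemma 1 shows that $N_B\le C\nu$ for all $B$ and all $\theta\in\Theta$, outside a negligible event. By (8) we then have, for the operator and Frobenius norms,

$$\|A\|_{op}\le C\nu,\qquad\|A\|_F\le CV\le C\Gamma,\qquad\tau^2V\le C\kappa^2.\tag{12}$$

We next obtain the conclusion of Lombardía and Sperlich's theorem in model (2), with a rate. On the second half and at $\theta=\hat\theta$, let $\sigma^2=2\sum_{e,f}A_{ef}^2Z_e^2Z_f^2$ be the bootstrap variance. Let $F$ be the unconditional law of $R/\sigma$ and $F^*$ the bootstrap law of $R^*/\sigma$, with $0/0=0$. Write $d_K$ for the Kolmogorov distance and $\Phi$ for the standard normal distribution function.

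**Theorem 2.** *Under $H_0$, [A], [B] and (7), for all cluster sizes,*

$$E\,d_K(F^*,F)\le E\,d_K(F^*,\Phi)+d_K(F,\Phi)\le C\kappa^2 .$$

*The rejection probability of the plug-in test differs from $\alpha$ by at most $C\kappa^2$.*

*Proof.* Almost surely $\delta_e\ne0$, since $\beta\neq0$ and the covariates have densities. So (5) and [B.3] give $\pi_e\ge1/(2L^4)$ in regular clusters. By Lemma 1 and Hoeffding's inequality, outside a negligible event there are at least $cN$ nonzero $Z_e$ for every $\theta\in\Theta$. If $N'_B$ of them fall in $B$, then Cauchy–Schwarz and (8) give

$$\sigma^2\ge2\sum_BN'_B(N'_B-1)\ge cN^2h^q=c\Gamma^2.$$

The contributions $R_B^*$ of the cubes to $R^*$ are independent and centred under $P^*$. We have $|R_B^*|\le|\sum_{e\in B}\xi_eZ_e\phi(W_e)|^2+CN_B$, so Khintchine's inequality gives $E^*|R^*_B|^3\le CN_B^3$. By the Berry–Esseen theorem, outside a negligible event,

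$$d_K(F^*,\Phi)\le Ch^{-q}\nu^3/\Gamma^3=Ch^{q/2}\le C\kappa^2.\tag{13}$$

Now add the responses of the first half to $\mathcal F^+$ and $\mathcal G$. This fixes $\hat\theta$ and does not change the conditional law of the second half, so (11) holds at $\hat\theta$. Using $L_d\le L$, (6), Corollary 1 and (12), we get $E\operatorname{TV}(\hat\theta)\le C\kappa^2$. Since $\sigma$ is $\mathcal G$-measurable and $F$ is the average of the conditional laws,

$$d_K(F,\Phi)\le E\operatorname{TV}(\hat\theta)+E\,d_K(F^*,\Phi)\le C\kappa^2.$$

Finally, (13) gives $|p^*(\hat\theta)-\{1-\Phi(R/\sigma)\}|\le C\kappa^2$ outside a negligible event. This proves the last claim. □

**Theorem 3.** *Assume [A], [B], (7) and $\|m^\perp\|\ge\rho_n/\kappa$. On the whole sample or on the second half, with probability at least $1-Ce^{-c/\kappa}$,*

$$p^*(\theta)+\varepsilon(\theta)\le C\kappa^2\quad\text{for all }\theta\in\Theta.$$

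*In particular, if $C\kappa^2\le\alpha$, both tests have power at least $1-Ce^{-c/\kappa}$.*

*Proof.* We work on the event (12), which belongs to $\mathcal F^+$ and already bounds $\varepsilon(\theta)$.

Fix $\theta$. Obtain $\tilde v$ from $v$ by replacing $m$ with its Taylor polynomial on each cube. Then $\sup|\tilde v-v|\le Ch^s\le C\rho_n$, so Lemma 3 applies for small $\kappa_0$. On $[0,1]^p\times B$ we have $\tilde v=a_B^\top\phi$. The Gram matrix of $\phi$ on this set is $h^q$ times a fixed positive definite matrix, so $\sum_B|a_B|^2\le Ch^{-q}\Delta^2$. On the event of Lemma 3, Cauchy–Schwarz gives

$$\begin{aligned}\mu^\top A\mu&=\sum_B\Big|\sum_{e\in B}\mu_e\phi(W_e)\Big|^2-\sum_e\mu_e^2|\phi(W_e)|^2\\&\ge\frac{\{\sum_e\mu_e\tilde v(W_e)\}^2}{\sum_B|a_B|^2}-CN\Delta^2\ \ge\ c_1\Gamma^2\Delta^2\end{aligned}$$

for a constant $c_1>0$. The last step uses that $\Gamma^2=N\nu$ and $\nu$ is large.

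Write

$$R=\mu^\top A\mu+2\mu^\top A(Z-\mu)+(Z-\mu)^\top A(Z-\mu),$$

condition on $\mathcal F^+$, and put $x=c_1\Gamma^2\Delta^2/4$. Since $|A\mu|^2\le C\nu^2N\Delta^2$, Hoeffding's inequality shows that the linear term is below $-x$ with probability at most $e^{-cN\Delta^2}$.

For the quadratic term we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For independent, centred, bounded variables and a matrix $A$ with zero diagonal, it bounds the probability that the quadratic form exceeds $x$ in modulus by

$$2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|_{op})\}.$$

By (12), the minimum is at least $c\min(\Gamma^2\Delta^4,N\Delta^2)$. We have $N\ge\Gamma$ and $\Gamma\Delta^2\ge c/\kappa\ge1$. Altogether,

$$P\{(12)\text{ holds and }R(\theta)<c_1\Gamma^2\Delta^2/2\}\le Ce^{-c\Gamma\Delta^2}.\tag{14}$$

When $R(\theta)\ge c_1\Gamma^2\Delta^2/2$, Chebyshev's inequality gives

$$p^*(\theta)\le2\|A\|_F^2/R^2\le C(\Gamma\Delta^2)^{-2}\le C\kappa^2.$$

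It remains to sum (14) over $\Theta$. By (4) and (8),

$$\Gamma\Delta^2\ge c/\kappa+c\kappa^3\{\operatorname{err}(\theta)/\tau\}^2.$$

Since $|\theta_0|\ge1/M$, a direction with $\operatorname{err}(\theta)\le l\tau$ lies within $Cl\tau$ of one of $\pm\theta_0/|\theta_0|$. For $l\ge1$ there are at most $Cl^r$ such points in $\Theta$. The sum is therefore at most

$$Ce^{-c/\kappa}\sum_{l\ge0}(l+1)^re^{-c\kappa^3l^2}\le C\kappa^{-3(r+1)/2}e^{-c/\kappa}\le Ce^{-c'/\kappa}.\qquad\square$$

With a small fixed $\kappa$, the finite sample test thus has level $\alpha$ and any prescribed power below one at a constant multiple of $\rho_n$. With $\kappa\to0$ arbitrarily slowly, the plug-in test has asymptotically exact level, and its power at distance $\rho_n/\kappa$ tends to one.

## 4 Optimality and Extensions

### 4.1 A Lower Bound for all Cluster Sizes

Let $\mathcal P$ be the class of distributions that satisfy [A] and [B] with all clusters regular.

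**Theorem 4.** *Let $L$ and $M$ be large enough, and let $\epsilon>0$ be at most a small constant. For all cluster sizes, every test of level $\alpha$ on the null part of $\mathcal P$ has power at most $\alpha+C\epsilon$ at some member of $\mathcal P$ with $\|m^\perp\|\ge c\epsilon\rho_n$.*

We use Ingster's (1993) random bumps, and choose the effects so that they hide the bumps from most units. Take a smooth $\psi\ne0$ with compact support in $(0,1)^q$ and $|\psi|\le1$. Let it be odd under $t_1\mapsto1-t_1$ and orthogonal to $t_1$, hence to all affine functions. With $h$ as in (7), $a=\epsilon\rho_n$ and signs $\omega=(\omega_B)$, put

$$m_\omega(t)=a\sum_B\omega_B\,\psi\{(t-t_B)/h\}.$$

Its Hölder norm is at most $C\epsilon$, and $\|m_\omega^\perp\|=a\|\psi\|$.

Let the covariates be independent and uniform, the responses binary, and $\beta=(\beta_1,0,\dots,0)$. For a unit $i$ write $z_i=\beta_1X_{i1}$ and $\eta_i=z_i+m_\omega(T_i)$. Below, $P_0$ and $P_\omega$ are laws of the observed data with $m=0$ and $m=m_\omega$.

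**Lemma 4.** *Suppose the $X$-values determine a partition of the units into groups, and mark $G$ of the groups as exposed, with $EG\le CN(\rho_n)$. Suppose that, given all covariates, the groups are independent under $P_0$ and every $P_\omega$, and:*

1. *The responses of an unexposed group have the same law under $P_\omega$ as under $P_0$.*
2. *An exposed group has at most two units. Its response vector has probabilities $f\{y\mid(m_\omega(T_i))_i\}$ under $P_\omega$ and $f(y\mid0)$ under $P_0$. Here $f$ depends only on the $X$-values, $f(y\mid0)\ge c$, and the derivatives of $f(y\mid\cdot)$ up to order three are bounded by $C$ for arguments in $[-1,1]$.*

*Then the total variation distance between $P_0$ and the uniform mixture of the $P_\omega$ is at most $C\epsilon$.*

*Proof.* Condition on the $X$-values. The $P_0$-mean of the product of the likelihood ratios of $P_\omega$ and $P_{\omega'}$ factorizes over the exposed groups. Each factor equals

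$$1+E\sum_y\frac{\{f(y\mid m_\omega)-f(y\mid0)\}\{f(y\mid m_{\omega'})-f(y\mid0)\}}{f(y\mid0)},$$

where the expectation is over the $T_i$ of the group.

Expand $f$ at zero. Reflecting the first coordinate of $T_i$ within its cube changes the signs of both $m_\omega(T_i)$ and $m_{\omega'}(T_i)$. So the cubic terms have mean zero, as do the quadratic terms that involve two different units. The factor is therefore

$$1+k\,a^2h^q\sum_B\omega_B\omega'_B+O(a^4),$$

where $0\le k\le C$ does not depend on $\omega,\omega'$. Use $1+x\le e^x$ and average over $\omega,\omega'$. The conditional $\chi^2$ divergence of the mixture is at most

$$\exp(CG^2a^4h^q+CGa^4)-1.$$

With probability at least $1-C\epsilon$ we have $G\le N(\rho_n)/\epsilon$. Then (3) gives $G^2a^4h^q\le\epsilon^2$ and $Ga^4\le\epsilon^3\rho_n^{2-q/(2s)}\le\epsilon^3$. Total variation is at most the square root of $\chi^2$, and the claim follows. □

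*Proof of Theorem 4.* Let $\beta_1=1$, and under $P_0$ let unit $i$ have success probability $\Phi(z_i)$. The groups are the single units. Call $i$ exposed if another unit $j$ of its cluster has $|z_i-z_j|\le6a$. Then

$$EG\le\sum_dn_d\min(1,12an_d)\le12N(\rho_n).$$

Under $P_\omega$, let $Q_d(\cdot\mid z)$ be Bernoulli with mean $\Phi\{\varphi_d(z)\}$, where

$$\varphi_d(z)=z-\sum_{i\text{ unexposed in cluster }d}m_\omega(T_i)\Big(1-\frac{|z-\eta_i|}{2a}\Big)_+ .$$

The summands have disjoint supports, so all slopes of $\varphi_d$ lie in $[1/2,3/2]$. Hence these distributions belong to $\mathcal P$ for large $L$ and $M$. Moreover $\varphi_d(\eta_i)=z_i$ for unexposed units, and $\varphi_d(\eta_i)=\eta_i$ for exposed ones. Lemma 4 bounds the average power over $\omega$ by $\alpha+C\epsilon$. □

### 4.2 Known Link

The last proof lets the link vary between clusters. For clusters of size two, additive effects are enough to produce the same rate. Consider

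$$P(Y_{dj}=1\mid\mathcal F)=g\{\eta(W_{dj})+u_d\},\qquad n_d=2,\qquad|u_d|\le\bar u,\tag{15}$$

under [A.1], [B.1] and [B.2]. Here $g$ is a known distribution function of class $C^3$ with $g'>0$ on $\mathbb R$, and the $u_d$ may depend on the covariates. For large $L$ this is a submodel of $\mathcal P$. Put $\Lambda=\log\{g/(1-g)\}$. Constants may now depend on $g$ and $\bar u$.

**Theorem 5.** *Let $M$ and $\bar u$ be large enough, depending on $g$.*

*(a) If $\Lambda$ is not affine, the conclusion of Theorem 4 holds within model (15). The minimax separation rate is then $n^{-2s/(6s+q)}$, and the finite sample test attains it.*

*(b) If $\Lambda$ is affine, then for large $n$ there is a test of level $\alpha$ with any prescribed power below one at a constant multiple of $n^{-2s/(4s+q)}$.*

*Proof.* (a) The function $\Lambda'$ is continuous and not constant. So we can choose $\beta_1\in(0,1]$ such that $\Lambda'$ has no period in $(0,3\beta_1]$. For $z,z'\in[-\beta_1,2\beta_1]$ define

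$$\Psi(u;z,z')=\Big(1,\ g(z+u),\ g(z+u)g(z'+u),\ \frac{g(z'+u)-g(z+u)}{z'-z}\Big)^\top,$$

with last entry $g'(z+u)$ when $z=z'$. We claim that the entries are linearly independent functions of $u\in\mathbb R$.

For $z\ne z'$, divide a linear relation by $\{1-g(z+u)\}\{1-g(z'+u)\}$. It becomes a relation between $1$, the two odds $e^{\Lambda(z+u)}$ and $e^{\Lambda(z'+u)}$, and their product. Letting $u\to-\infty$ and $u\to\infty$ removes the first and last of these. Thus $\Lambda(z'+u)-\Lambda(z+u)$ is constant. This makes $|z'-z|$ a period of $\Lambda'$, which was excluded.

For $z=z'$, a relation makes $g'$ a polynomial in $g$ of degree at most two. Then $g'$ has limits at $\pm\infty$, and these must vanish. So $g'$ is proportional to $g(1-g)$ and $\Lambda$ is affine, which was also excluded.

Let $u$ be uniform on $[-\bar u,\bar u]$, and put $\bar\Psi=E\Psi$ and $\Omega=E\Psi\Psi^\top$. For each $(z,z')$, the matrix $\Omega$ is positive definite once $\bar u$ is large. By continuity and compactness, one $\bar u$ serves for all $(z,z')$, and $\Omega^{-1}$ is bounded.

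Under $P_0$, let the $u_d$ be independent and uniform on $[-\bar u,\bar u]$. The groups are the clusters. A cluster with units $1,2$ is exposed if $|z_1-z_2|\le K_0a$, for a large constant $K_0$. Then $EG\le Cna\le CN(\rho_n)$.

Under $P_\omega$, draw the effects independently given the covariates. Exposed clusters keep the uniform law. For an unexposed cluster put

$$\chi=\operatorname{diag}\Big(1,1,1,\frac{z_2-z_1}{\eta_2-\eta_1}\Big)\bar\Psi(z_1,z_2)-\bar\Psi(\eta_1,\eta_2),$$

and give $u_d$ the following density relative to the uniform law:

$$1+\Psi(u;\eta_1,\eta_2)^\top\Omega(\eta_1,\eta_2)^{-1}\chi .$$

Since $\bar\Psi$ is Lipschitz, $|\chi|\le C(a+1/K_0)$. The density is therefore positive for large $K_0$ and small $\epsilon$. It integrates to one because the first entry of $\chi$ is zero.

Under this law, $\Psi(u_d;\eta_1,\eta_2)$ has mean $\bar\Psi(\eta_1,\eta_2)+\chi$. So, given the covariates, $Y_1$, $Y_1Y_2$ and $Y_2-Y_1$ have the same means as under $P_0$. These means determine the law of $(Y_1,Y_2)$. Lemma 4 gives the lower bound, and Theorems 1 and 3 give the upper bound.

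(b) After rescaling, $\Lambda(z)=z$. Put $\tau=n^{-2s/(4s+q)}$, $h=1/\lceil\tau^{-1/s}\rceil$ and $N=n$, so that $\Gamma\asymp\tau^{-2}$. Use every cluster as a pair with a random anchor. Let $\theta$ range over a maximal $\tau$-separated subset of the ball $|\theta|\le M$. Form $R(\theta)$ from the bounded variables

$$Z_e=Y_e(1-Y'_e)e^{-\theta^\top W_e}-Y'_e(1-Y_e)e^{-\theta^\top W'_e},$$

which are a form of the usual conditional logit moment.

Let $v$ be $\eta-\theta^\top w$, centred. Then $\Delta^2=\|v\|^2=\|m^\perp\|^2+|\theta-\theta_0|^2/12$, and

$$\mu_e=P(Y_e=Y'_e=0\mid\mathcal F)\,e^{u_d}\big\{e^{\eta(W_e)-\theta^\top W_e}-e^{\eta(W'_e)-\theta^\top W'_e}\big\}=\lambda_e\delta_e,$$

where now $\delta_e=v(W_e)-v(W'_e)$ and $c\le\lambda_e\le C$.

The $\delta_e$ are independent and bounded, with $E\delta_e^2\asymp\Delta^2$. Chernoff's bound therefore replaces Lemmas 1 and 2. It also shows that $\max_BN_B\le C\nu$ with probability tending to one, since $s>q/4$. The proofs of Lemma 3 and (14) then apply unchanged. Summing (14) over $\theta$, we find for large $K_1$ that $\|m^\perp\|\ge K_1\tau$ implies $\min_\theta R(\theta)\ge cK_1^2\Gamma$, with probability at least $1-Ce^{-cK_1^2}-o(1)$.

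Under $H_0$, at the grid point nearest to $\theta_0$ we have $|\mu_e|\le C\tau$. When $\max_BN_B\le C\nu$, it follows that

$$E[R^2\mid\mathcal F^+]\le C\{(\nu n\tau^2)^2+\nu^2n\tau^2+\Gamma^2\}\le C\Gamma^2.$$

Hence it suffices to reject when $\min_\theta R(\theta)>C\Gamma/\sqrt\alpha$. □

For a known link and clusters of three or more units, we make no claim that $\rho_n$ is optimal.

### 4.3 Cases with the Classical Rate

If $D$ is fixed, or if all $n_d\ge n^{2s/(4s+q)}$, then $\rho_n\asymp n^{-2s/(4s+q)}$. An unknown link and correlated effects then cost nothing in rate.

The classical rate is also available with small clusters if the effects are i.i.d. and independent of the covariates. In a logit or probit model, for example, keep one unit from each cluster and treat these $D$ units as a single cluster. After integrating out the effects they follow (2), with the smooth increasing link $z\mapsto Eg(z+u_1)$. Theorems 1 to 3 apply with rate $D^{-2s/(4s+q)}$, which is the classical rate when $D\asymp n$.

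### 4.4 Unknown Smoothness

The level in Theorem 1 does not depend on a correct choice of $s$. Suppose we know only that $s$ lies in a compact subinterval of $(q/4,\infty)$. The constants in Section 3 are uniform on such an interval.

Take a grid of $J\asymp\log n$ values with spacing at most $1/\log n$, starting at the left endpoint. At each value run the finite sample test with level $\alpha/J$ and $\kappa=c\sqrt{\alpha/J}$, and reject if any of these tests does. The combined test has level $\alpha$.

Replacing $s$ by the next grid value below it changes the Hölder radius by at most a constant factor. By (3) and $\rho_n\ge n^{-1/2}$, the same is true of $\rho_n$. So under [A] and [B], with all clusters regular, Theorem 3 gives power tending to one at distance $C\rho_n\sqrt{(\log n)/\alpha}$. We do not claim that this logarithmic factor is sharp.

## 5 Technical Assumptions

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The arguments $z,z'$ below range over the values of $\eta$ on $[0,1]^r$. Conditions [A] are:

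**A.1** Model (2) holds with real responses, $W_{dj}\in[0,1]^r$ and $|\theta_0|\le M$. All $n_d\ge2$; clusters with one unit are discarded.

**A.2** There are $\mathcal F$-measurable $L_d$ with $E[L_d^4\mid\text{covariates}]\le L^4$ and

$$H\{Q_d(\cdot\mid z),Q_d(\cdot\mid z')\}\le L_d|z-z'|.$$

Conditions [B] are:

**B.1** The vectors $W_{dj}$ are independent, with densities between $1/M$ and $M$ on $[0,1]^r$. They need not be identically distributed.

**B.2** We have $p\ge1$, $|\beta|\ge1/M$ and $s>q/4$. The derivatives of $m$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

**B.3** We have $L_d\le L$. For $z\ge z'$ and independent $Y\sim Q_d(\cdot\mid z)$, $Y'\sim Q_d(\cdot\mid z')$, the difference $P(Y>Y')-P(Y<Y')$ is nonnegative. It is at least $(z-z')/L$ for $d$ in a nonrandom set of *regular* clusters. These account for at least three quarters of the sum defining $N(\tau)$.

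No moments of the response are required. For a regular family $Q(\cdot\mid z+u_d)$ with Fisher information $i(\cdot)$, one may take $L_d=\frac12\sup_z\sqrt{i(z+u_d)}$. So [A.2] holds for arbitrary effects in the Gaussian linear, logit and probit models. In the Poisson log-linear model $L_d$ is a multiple of $e^{u_d/2}$, so [A.2] covers normal effects independent of the covariates.

In all four models, [B.3] holds for bounded effects, whatever their dependence on the covariates. In the first three, only the regular clusters need bounded effects. Normal effects independent of the covariates are then handled by conditioning on them. By Markov's inequality, the clusters with $|u_d|>\bar u$ carry more than a quarter of $N(\tau)$ with probability at most $4P(|u_1|>\bar u)$. Letting first $\kappa\to0$ and then $\bar u\to\infty$ gives bootstrap consistency, and power tending to one, in this case too.
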